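# The Limit of Geometry-Selective Testing with Log-Density Taylor Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal Log-Density Taylor Signatures (NLTS) use a reference score and Hessian to detect changes normal to a data manifold while responding little to changes along it. We determine how selective any such method can be. Our setting is a smooth compact manifold of dimension at least two, in a fixed ambient dimension, with smooth, nearly Gaussian normal noise of small scale $\sigma$ whose mode lies on the manifold. A test sees only the exact log-density derivatives of orders $1,\dots,k$ at $n$ samples, and must ignore every redistribution of mass along the manifold, however concentrated. For every $k\ge2$, the smallest relative expansion along a normal direction that can be detected in the worst case has order
$$n^{-1/2}+\sigma^{2\lfloor k/2\rfloor+2}.$$
For the lower bound, we construct a tangential shift and a normal expansion whose derivatives have exactly the same law. For $k=2$, a closed-form statistic attains the rate $n^{-1/2}+\sigma^4$. If the mode condition is dropped, this statistic is rate-optimal even among tests that know the entire reference density.

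## 1 Introduction

Kernel and Stein discrepancies (Gretton et al., 2012; Liu et al., 2016) are designed to respond to any change of distribution. Near a manifold, one often wants to ignore changes in where the mass sits along the manifold and report only changes across it. NLTS (Anonymous, 2026) pursues this goal by comparing Hessian eigenvalues and projected scores of the reference.

That work proves that tangential reweighting preserves the normal Taylor coefficients at each manifold point. It also notes that the distribution of the signature can still change. This *leakage* need not be small. If the noise covariance varies along the manifold, the Hessian eigenvalues can reveal a reweighting even as $\sigma\to0$. We ask how much leakage a better signature could remove, and how much is unavoidable. We obtain three results for the smooth small-noise model of Sec. 2.2.

- We give a closed-form score–Hessian statistic that responds to normal expansions and whose mean leaks only $O(\sigma^4)$. The noise covariance may be unknown, anisotropic and position dependent. With $k$ derivatives and centered noise, we achieve $O(\sigma^{2\lfloor k/2\rfloor+2})$ (Sec. 3; Props. 1 and 2).
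- For manifolds of dimension at least two, we construct a tangential shift that exactly imitates a normal expansion of that size. This determines the minimax rate for tests that see only the derivatives (Secs. 4.1–4.2; Prop. 3 and Theorem 1).
- Without centering, and in the same dimensions, we show that knowing the whole density does not improve on the second-order rate (Sec. 4.3; Theorem 2).

## 2 Preliminaries

### 2.1 Selective comparison and related work

The closest work is Anonymous (2026), from which we take the model, the spectral variables and the goal of selectivity. It proves neither a leakage rate nor a lower bound. Kozyra & Reinert (2026) use Stein operators for another form of selectivity, defined by a prediction task.

Log-density derivatives are known to encode dimension, tangent spaces and curvature (Stanczuk et al., 2024; Chen et al., 2026). Brosse & Dalalyan (2026) and Qiao & Yao (2026) give further small-noise expansions. These results concern isotropic Gaussian smoothing and the recovery of geometry. We need a statistic whose conditional mean is nearly independent of that geometry. We know of no earlier rate for this problem.

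Several ideas in our proofs are classical. Removing nuisance dependence order by order underlies approximate ancillarity (Cox, 1980; Skovgaard, 1985) and Bartlett correction, where parity also gains an order (Barndorff-Nielsen & Hall, 1988). Scalar curvature enters through the tube Jacobian, as in Weyl (1939). The oscillatory perturbation in our lower bound is inspired by the nonuniqueness of principal curves (Duchamp & Stuetzle, 1996). Nonidentifiability of tubular noise models is also known (Divol, 2021). Theorem 2 determines its cost for selective testing.

### 2.2 Problem setup: Tangential shifts and normal expansions

Fix $d,r\ge1$, $D=d+r$, and bounds $B=(\tau,B_0,B_1,\dots)$. Let $\mathcal M\subset\mathbb R^D$ be a smooth closed $d$-manifold with reach greater than $2\tau$. Write $\pi$ for its nearest-point projection and $S_\xi$ for its shape operator in the normal direction $\xi$. A *reference* consists of $\mathcal M$ and a density $p$ satisfying
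$$
p(m+\xi)\propto\frac{\exp\{-\xi^\top A(m)\xi/(2\sigma^2)-V(m+\xi)\}}{J(m,\xi)},\qquad J=\det(I-S_\xi), \tag{1}
$$
for $\xi\in N_m\mathcal M$ with $|\xi|<\tau$. Here $A(m)$ is symmetric on $N_m\mathcal M$ with spectrum in $[1/B_0,B_0]$, and is extended by zero on $T_m\mathcal M$. On the tube, $|V|\le B_0$, and the $j$th derivatives of $\pi$, $A\circ\pi$ and $V$ are bounded by $B_j$ for $j\ge1$.

The reference is *centered* if the normal gradient of $V$ vanishes on $\mathcal M$. This is the model of Anonymous (2026, App. A.2.1), on a compact manifold and with all derivatives bounded. The function $V$ collects the manifold marginal, the normalizing factor and the remainder.

Let $\mu_m$ be the conditional law on the normal disc at $m$. Its density is proportional to the numerator of (1). Put $z=A(m)^{1/2}\xi/\sigma$, which is approximately standard normal under $\mu_m$. In the following definitions, $\nu$ is any probability measure on $\mathcal M$.

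- A **tangential shift** is a law $Q=\int\mu_m\,\nu(dm)$. These laws are the reweightings in Prop. 3 of Anonymous (2026), together with their weak limits.
- A **$\delta$-expansion** is a law $Q=\int\widetilde\mu_m\,\nu(dm)$, where $\widetilde\mu_m$ is a probability measure on the same disc and, for some unit normal vector $v_m$,
$$
\big\|\widetilde\mu_m-\{1+\delta(\langle v_m,z\rangle^2-1)\}\mu_m\big\|_1\le\eta\delta. \tag{2}
$$

Here $\|\cdot\|_1$ is the total variation norm and $\eta$ is a small fixed tolerance. The factor in braces is the first-order effect of multiplying one standard deviation by $1+\delta$. In particular, (2) holds for $\widetilde\mu_m\propto\exp(\delta\langle v_m,z\rangle^2)\mu_m$ when $\delta$ and $\sigma$ are small.

With $\ell=-\log p$, the *order-$k$ Taylor data* at $x$ are
$$\mathcal S_k(x)=(\sigma\nabla\ell(x),\dots,\sigma^k\nabla^k\ell(x)).$$
Thus $k$ counts derivatives. NLTS is a function of $\mathcal S_2$, whatever the number of retained eigendirections.

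The quantities $d,r,\sigma,B$ are known. Constants may depend on $d,r,k,B,\eta$ and the feature under consideration. All statements are for sufficiently small $\sigma$.

## 3 Method

A *regular feature of order $k$* is $f=F\circ\mathcal S_k$, where $F$ is smooth, compactly supported, invariant under $O(D)$, and independent of $\sigma$. Write
$$b_f(m)=\int f\,d\mu_m.$$
The largest difference in $\mathbb E_Qf$ between two tangential shifts is the oscillation of $b_f$. We therefore try to make $b_f$ constant.

Let $Z\sim\mathcal N(0,I_r)$. Fix $g\in C_c^\infty(\mathbb R)$ with $|g|\le1$, and set
$$\gamma=\mathbb E\,g(|Z|^2),\qquad \kappa=\mathbb E[g(|Z|^2)(Z_1^2-1)].$$
We choose $g$ so that $\kappa>0$. Any nonzero $g\ge0$ supported in $(r,\infty)$ will do. Fix $0<\eta\le\kappa/4$ in (2).

### 3.1 A corrected second-order signature

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\nabla^2\ell(x)$, and let $a_j$ be the projections of the score on an orthonormal eigenbasis. Define
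$$
T_i=\sum_{j\le r}\frac{a_j^2}{\lambda_j^i},\qquad
\Lambda_i=\sum_{j\le r}\lambda_j^{-i},\qquad
\rho=\sum_{j>r}a_j^2,\qquad
\mathcal E=\Big(\sum_{j>r}\lambda_j\Big)^2-\sum_{j>r}\lambda_j^2.
$$
The whitened score $T_1$ approximates $|z|^2$. The quantity $\rho$ is the residual score energy of NLTS with $r$ retained directions.

Put $\mathcal D=2\,d/dT-1$ and $G(T)=Tg'(T)/(2r)$. With all functions evaluated at $T_1$, define
$$
f_2=\chi\cdot\Big[g-\rho\{g'\Lambda_1+(\mathcal Dg')T_2\}-\mathcal E\{(\mathcal DG)\Lambda_2+(\mathcal D^2G)T_3\}\Big]. \tag{3}
$$
The cutoff $\chi$, specified in App. A.1.3, makes $f_2$ regular. The bracket is unchanged by rescaling space, so $\sigma$ enters only through the cutoff.

**Proposition 1 (Fourth-order selectivity).** *Uniformly over references, centered or not,*
$$b_{f_2}(m)=\gamma+O(\sigma^4),\qquad f_2=g(|z|^2)+O(\sigma)\ \text{ on the tube}.$$

The proof is in App. A.2.1. The first correction in (3) removes the effect of variation in $A$, and the second removes the effect of curvature. When $A\equiv I$, the same proof shows that the uncorrected feature $\chi g(T_1)$ has conditional mean
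$$\gamma+\tfrac12\kappa\sigma^2\,\mathrm{Scal}(m)+O(\sigma^4), \tag{4}$$
where $\mathrm{Scal}$ is the scalar curvature of $\mathcal M$.

### 3.2 Higher-order signatures

Write $e_k=2\lfloor k/2\rfloor+2$.

**Proposition 2 (Selectivity at every order).** *For each $k\ge2$ there is a regular feature $f_k$ of order $k$ such that, uniformly over centered references,*
$$b_{f_k}(m)=\gamma+O(\sigma^{e_k}),\qquad f_k=g(|z|^2)+O(\sigma)\ \text{ on the tube}.$$

The proof is in App. A.2.2. The feature does not depend on the reference, and $\gamma$ is known, so calibration needs no reference samples.

## 4 Lower bounds

We call $B$ *large enough* if $\tau$ is sufficiently small and each $B_j$ is sufficiently large, depending only on $d,r,k$.

### 4.1 Exact confounding: A tangential shift that imitates an expansion

**Proposition 3 (Exact confounding).** *Let $d,k\ge2$ and let $B$ be large enough. There is a centered reference with $A\equiv I$, two points $m_0,m_1$, and a probability measure $\widetilde\mu$ on the normal disc at $m_0$ such that*
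$$(\mathcal S_k)_\#\widetilde\mu=(\mathcal S_k)_\#\mu_{m_1}$$
*and*
$$\frac{d\widetilde\mu}{d\mu_{m_0}}=1+\sigma^{e_k}(z_1^2-1)+O\big(\sigma^{e_k+1}(1+|z|^3)\big). \tag{5}$$

Thus moving mass from $m_0$ to $m_1$ has the same effect on every order-$k$ signature as expanding the noise at $m_0$. The signature may be discontinuous and tailored to the reference.

The proof is in App. A.3.1, and its idea is as follows. Hold the density fixed and displace a hypersurface by $u(t)$. Centering survives if, roughly, $u+\sigma^2\Delta u=0$. A multiple of the solution $\cos(t_1/\sigma)-\cos(t_2/\sigma)$ changes the principal curvatures $(1,0)$ to $(1-\varepsilon,\varepsilon)$. The tube Jacobian then changes from
$$1-\xi\qquad\text{to}\qquad1-\xi+\varepsilon(1-\varepsilon)\xi^2.$$
This expands the conditional law by about $\varepsilon\sigma^2$. To match $k$ derivatives, we need only the Taylor polynomial of the solution of degree $e_k$. Its coefficients remain bounded when $\varepsilon=\sigma^{e_k-2}$.

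### 4.2 The optimal detection rate

Let $X_1,\dots,X_n$ be independent with law $Q$. An *order-$k$ test* is a possibly randomized function of $\mathcal S_k(X_1),\dots,\mathcal S_k(X_n)$. Its *risk* is its largest rejection probability over tangential shifts plus its largest acceptance probability over $\delta$-expansions.

**Theorem 1 (Minimax rate).** *Let $d,k\ge2$ and let $B$ be large enough. There are $c,C>0$ such that, for all $n\ge1$:*

1. *If $\delta\ge C(n^{-1/2}+\sigma^{e_k})$, one order-$k$ test has risk at most $0.05$ for every centered reference.*
2. *If $0<\delta\le c(n^{-1/2}+\sigma^{e_k})$, there is a centered reference for which every order-$k$ test has risk at least $1/2$, even if the test depends on that reference.*

The proof is in App. A.3.2. The score and Hessian therefore support the parametric rate up to $n\asymp\sigma^{-8}$, and no further. Third derivatives leave this range unchanged, while fourth derivatives extend it to $n\asymp\sigma^{-12}$.

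Prop. 3 uses marginals concentrated at points. For regular features, the same obstruction appears under mild reweighting. Let $\kappa_f$ be the value of $\mathbb E[f\,(z_1^2-1)]$ for a flat manifold with isotropic Gaussian noise and constant marginal density. By rotation invariance, $\kappa_f\ne0$ exactly when $f$ responds to first order to an isotropic thickness change in that model.

**Corollary 1 (Smooth bounded reweighting).** *Let $d,k\ge2$, and let $f$ be a regular feature of order $k$ with $\kappa_f\ne0$. There are a centered triple $(\mathcal M,A,V)$, with its own bounds $B$, and a smooth $w:\mathcal M\to[1/2,3/2]$, all independent of $\sigma$, such that*
$$|\mathbb E_Qf-\mathbb E_Pf|\ge c\,\sigma^{e_k}$$
*for some $c>0$. Here $P$ is given by (1) on the tube and $dQ\propto(w\circ\pi)\,dP$.*

The proof is in App. A.3.3.

### 4.3 Uncentered noise: Two derivatives are optimal

Without centering, the conditional mode may lie $O(\sigma^2)$ away from the manifold. This is enough to remove the benefit of higher derivatives.

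**Theorem 2 (Full knowledge of the density).** *Let $d\ge2$, let $B$ be large enough, and allow uncentered references. If $\delta\ge C(n^{-1/2}+\sigma^4)$, a test based on (3) has risk at most $0.05$ for every reference. If $0<\delta\le c(n^{-1/2}+\sigma^4)$, every test based on $X_1,\dots,X_n$ and the entire function $p$ has risk at least $1/2$, with each error probability maximized over references.*

The proof is in App. A.3.4.

## 5 Discussion, Limitations, and Conclusion

Anonymous (2026) recovers the normal space at a typical sample with error $O(\sigma)$. Selectivity can be much more accurate, because errors only need to cancel on average over each normal disc. The obstruction that remains is curvature: the Taylor data cannot fully separate its contribution to the tube Jacobian from the thickness of the noise.

**Limitations.** (i) Derivatives are exact, the codimension is known, and constants are not tracked in $D$. We report no experiments. (ii) The lower bounds require $d\ge2$. For curves we prove only the upper bounds. (iii) The minimax rates concern expansion along one normal direction, with arbitrary marginals. For bounded reweightings, and for isotropic thickening when $r>1$, our lower bound covers regular features only. (iv) Props. 1 and 2 control the mean of a feature, which suffices for testing. They do not assert the same accuracy for its whole distribution.

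**Conclusion.** In the smooth small-noise model with $d\ge2$, two explicit corrections reduce the leakage of a score–Hessian statistic to order $\sigma^4$. No statistic of the score and Hessian that stays sensitive to normal expansions does better in the worst case.

## References

Anonymous. Geometry-selective distribution comparison via normal log-density Taylor signatures. Submitted to ICLR 2027, 2026.

O. E. Barndorff-Nielsen and P. Hall. On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika*, 75, 1988.

N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

D. R. Cox. Local ancillarity. *Biometrika*, 67, 1980.

V. Divol. Measure estimation on manifolds: an optimal transport approach. arXiv:2102.07595, 2021.

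T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Annals of Statistics*, 24, 1996.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

M. Kozyra and G. Reinert. TASTE: Task-aware out-of-distribution detection via Stein operators. arXiv:2602.07640, 2026.

Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In *ICML*, 2016.

W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.

I. M. Skovgaard. A second-order investigation of asymptotic ancillarity. *Annals of Statistics*, 13, 1985.

J. Stanczuk, G. Batzolis, T. Deveney, and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. In *ICML*, 2024.

H. Weyl. On the volume of tubes. *American Journal of Mathematics*, 61, 1939.

## A Supplementary theory and proofs

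### A.1 Geometric and spectral preliminaries

#### A.1.1 Rescaled tubular coordinates

First move the quadratic normal term of $V$ into $A$, replacing $A$ by $A+\sigma^2\nabla_\xi^2V|_{\xi=0}$. This changes neither $p$ nor $\mu_m$. It changes $z$ by $O(\sigma^2|z|)$ and keeps the spectrum of $A$ inside $(1/(2B_0),2B_0)$.

Fix $m$, take orthonormal coordinates $(t,y)\in T_m\mathcal M\times N_m\mathcal M$, and measure lengths in units of $\sigma$. We use these units throughout Apps. A.1 and A.2. Locally $\mathcal M$ is the graph of a map $h$ with $h(0)=0$ and $Dh(0)=0$. The tubular map is
$$
\Phi(t,y)=\binom{t}{h(t)}+\binom{-Dh^\top}{I}(I+Dh\,Dh^\top)^{-1/2}y,\qquad\Phi(0,y)=(0,y).
$$
Up to an additive constant,
$$\ell(\Phi(t,y))=\tfrac12y^\top A(t)y+V(t,y)+\log J(t,y),\qquad V(0,0)=0. \tag{6}$$

Write $A=A(0)$. Let $c$ denote the entries of the remaining derivatives at the origin, which we call *parameters*. We assign them weights as follows.

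| Parameter | Range | Weight |
|---|---|---|
| $h_I=\partial_t^Ih$ | $\lvert I\rvert\ge2$ | $\lvert I\rvert-1$ |
| $A_I=\partial_t^IA$ | $\lvert I\rvert\ge1$ | $\lvert I\rvert$ |
| $V_{I,\alpha}=\partial_t^I\partial_y^\alpha V$ | $\lvert I\rvert+\lvert\alpha\rvert\ge1$, $\lvert\alpha\rvert\ne2$ | $\lvert I\rvert+\lvert\alpha\rvert$ |

A parameter of weight $j$ is $O(\sigma^j)$. Centering removes the parameters with $|\alpha|=1$. Write $V_I=V_{I,0}$. The *degree* of a monomial in $c$ is its number of factors, and its *weight* is the sum of their weights. The group $\mathcal G=O(d)\times O(r)$ acts linearly on $(A,c)$ by changing coordinates, and preserves both gradings.

#### A.1.2 Expansion of conditional means

Let $\mathbb E_A$ denote expectation over $y\sim\mathcal N(0,A^{-1})$, and let $N_A$ be the density of this law.

**Lemma 1.** *For a regular feature $f$ and every $N$,*
$$b_f(m)=\sum_{j=0}^N\beta_j(A,c)+O(\sigma^{N+1}).$$
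*Here $\beta_j$ is the weight-$j$ part of the formal series in $c$*
$$\mathfrak b_f=\frac{\mathbb E_A[f(0,y)\exp\{-V(0,y)\}]}{\mathbb E_A[\exp\{-V(0,y)\}]}. \tag{7}$$
*The series is $\mathcal G$-invariant, its coefficients are smooth in $A$, and $\beta_j=0$ for odd $j$.*

*Proof.* On the whole disc, $\nabla_y\ell(0,y)=Ay+O(\sigma)$. Since $F$ has compact support, $f(0,y)$ vanishes outside a fixed ball.

On that ball, replacing $V$ by its Taylor polynomial of degree $\max(N,k)$ changes the integrand in the numerator by $O(\sigma^{N+1})$. By (6), the integrand is then a smooth function of $y$, $A$ and finitely many parameters. Taylor's theorem in those parameters gives the expansion of the numerator.

For the normalizing constant, expand $\exp\{-V(0,y)\}$ in $y$ to degree $N$. The degree-$j$ coefficients have weight $j$, and the remainder is $O(\sigma^{N+1}|y|^{N+1})$ on the disc. Extending the polynomial integrals from the disc to $\mathbb R^r$ has exponentially small cost. The denominator is $1+O(\sigma)$, so we may divide.

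Invariance follows from that of $F$ and the equivariance of (6). The element $-I_D\in\mathcal G$ fixes $A$ and multiplies each weight-$j$ parameter by $(-1)^j$. Hence the odd terms vanish. □

#### A.1.3 Quantities readable from the Taylor data

Write $O(c^2)$ for terms of degree at least two. We have $\Phi=(t-Dh^\top y,\ y+h)+O(c^2)$ and $\log J=-y\cdot\Delta h+O(c^2)$. Inverting $\Phi$ in (6) gives, in Cartesian coordinates,
$$
\begin{aligned}
\ell(t,y)&=\tfrac12y^\top Ay+\varphi(t,y)+O(c^2),\\
\varphi(t,y)&=V(t,y)+\tfrac12y^\top(A(t)-A)y-y\cdot(Ah(t)+\Delta h(t)).
\end{aligned} \tag{8}
$$

Call the Taylor data at $c=0$ *flat*. A *cutoff* is a smooth $O(D)$-invariant function of the Taylor data, compactly supported where $\lambda_r>\max(\lambda_{r+1},0)$. We require it to equal one near all flat data with $\operatorname{spec}A\subset[1/(2B_0),2B_0]$ and $y$ in a prescribed ball. For $\chi$ in (3), the ball contains every $y$ with $y^\top Ay\in\operatorname{supp}g$. All series identities below are for $A$ in this spectral range.

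Put $\varphi_I(y)=\partial_t^I\varphi(0,y)$. A linear form in $c$ is *readable* if it is a finite combination, with coefficients smooth in $(A,y)$, of
$$
\varphi_I-y\cdot\nabla\varphi_I\quad(|I|=1),\qquad
\varphi_I\quad(|I|=2),\qquad
\partial_y^\alpha\varphi_I\quad(3\le|I|+|\alpha|\le k). \tag{9}
$$

**Lemma 2.** *Let $Y_1,\dots,Y_l$ be readable, with $l\ge1$. Let $\omega(A,y)$ be smooth and vanish for $y$ outside a fixed ball. There is a regular feature of order $k$ that is $O(\sigma)$ on the tube and whose series (7) is the $\mathcal G$-average of $\mathbb E_A[\omega Y_1\cdots Y_l]$, plus terms of degree greater than $l$.*

*Proof.* Choose an orthonormal frame adapted to the lower $d$-dimensional and upper $r$-dimensional spectral subspaces of the Hessian. In this frame, write the Hessian as $\operatorname{diag}(\widehat H,\widehat A)$ and the gradient as $(\widehat a,\widehat A\widehat y)$.

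By (8), the upper subspace is the graph of $\varphi_{ty}A^{-1}+O(c^2)$ over the normal space. In the adapted frame closest to the coordinate frame, therefore,
$$\widehat a=\varphi_t-\varphi_{ty}y+O(c^2),\qquad\widehat H=\varphi_{tt}+O(c^2).$$
The derivatives of orders $3,\dots,k$ equal those of $\varphi$ up to $O(c^2)$. Also $\widehat A=A+O(c)$ and $\widehat y=y+O(c)$. Substituting these observed quantities into $Y_i$ gives $\widehat Y_i=Y_i+O(c^2)$.

Average $\omega(\widehat A,\widehat y)\widehat Y_1\cdots\widehat Y_l$ over all adapted frames, and multiply by a cutoff whose ball contains the $y$-support of $\omega$. Adapted frames can be chosen smoothly locally, so the result is regular. It vanishes at flat data and is therefore $O(\sigma)$ on the tube. The adapted frames form one $\mathcal G$-orbit, which gives the stated degree-$l$ term. □

### A.2 Proofs of the upper bounds

#### A.2.1 Proof of Prop. 1

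At flat data, $\rho=\mathcal E=0$ and $T_1=T_0:=y^\top Ay$. This gives the pointwise claim and $\beta_0=\gamma$. By Lemma 1, it remains to show that $\beta_2=0$. Write $O_j$ for terms of weight at least $j$.

**Derivatives on the disc.** We have $V(0,y)=v\cdot y+O_3$, where $v$ has weight one. Use $y+A^{-1}v$ as the integration variable, again called $y$. Its density is $N_A(1+O_3)$.

Put $L(y)=\operatorname{tr}S_y$ and $R(y)=\operatorname{tr}S_y^2$, which have weights one and two. Then $\log J=-L-R/2+O_3$ up to a constant. Equations (6) and (8) give
$$
\begin{aligned}
\nabla_y\ell&=Ay-\nabla L-\tfrac12\nabla R+O_3,&
\nabla_y^2\ell&=A-\tfrac12\nabla^2R+O_3,\\
\nabla_t\ell&=u+O_2,\qquad \ell_{ty}=\Gamma+O_2,&
\nabla_t^2\ell&=-S_{Ay}+O_2,
\end{aligned}
$$
where $u_i=V_i+\frac12y^\top A_iy$ and $\Gamma=D_yu$. Set $\bar a=u-\Gamma y$, so that $D_y\bar a=-\Gamma$. Write $L^2-R=y^\top\Sigma y$ with $\Sigma$ symmetric. Then
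$$\rho=|\bar a|^2+O_3,\qquad\mathcal E=y^\top A\Sigma Ay+O_3. \tag{10}$$

**Expansion of $T_1$.** Let $H=\nabla^2\ell$ and
$$H^+=\frac1{2\pi i}\oint\zeta^{-1}(\zeta-H)^{-1}d\zeta,$$
where the contour encloses the top $r$ eigenvalues and excludes zero and the other eigenvalues. Then $T_1=\nabla\ell^\top H^+\nabla\ell$. Expanding the resolvent gives
$$
\begin{aligned}
H^+_{tt}&=O_2,\qquad H^+_{ty}=\Gamma A^{-2}+O_2,\\
H^+_{yy}&=(\nabla_y^2\ell)^{-1}-A^{-1}\Gamma^\top\Gamma A^{-2}-A^{-2}\Gamma^\top\Gamma A^{-1}+O_3.
\end{aligned}
$$
The terms of $T_1$ involving $\Gamma$ sum to $2\bar a^\top\Gamma A^{-1}y=-(A^{-1}y)\cdot\nabla|\bar a|^2$. Hence
$$T_1=T_0-2L-R+\nabla L^\top A^{-1}\nabla L-(A^{-1}y)\cdot\nabla|\bar a|^2+O_3.$$

**Gaussian integration.** Evaluate $g$, $G$ and their derivatives at $T_0$. The weight-two part of $\mathbb E_Ag(T_1)$ is
$$
\mathbb E_A\big[g'\,(\nabla L^\top A^{-1}\nabla L-R)+2g''L^2\big]-\mathbb E_A\big[g'\,(A^{-1}y)\cdot\nabla|\bar a|^2\big]. \tag{11}
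$$
Integration by parts gives $\mathbb E_A[g'L^2]=\mathbb E_A[g'\,\nabla L^\top A^{-1}\nabla L+2g''L^2]$. By spherical symmetry of $A^{1/2}y$, the first term of (11) is therefore
$$\mathbb E_A[g'\,y^\top\Sigma y]=\frac{\mathbb E_A[T_0g']}{r}\operatorname{tr}(A^{-1}\Sigma)=2\,\mathbb E_A[G]\operatorname{tr}(A^{-1}\Sigma). \tag{12}$$

For any smooth $\phi$, we have $\nabla(\phi(T_0)N_A)=(\mathcal D\phi)(T_0)N_A\,Ay$. Integrating by parts, the second term of (11), with its sign, equals
$$\mathbb E_A\big[|\bar a|^2\{g'\operatorname{tr}A^{-1}+(\mathcal Dg')|y|^2\}\big].$$
At flat data, $\Lambda_i=\operatorname{tr}A^{-i}$, $T_2=|y|^2$ and $T_3=y^\top A^{-1}y$. By (10), the $\rho$-correction in (3) cancels this term.

Finally,
$$\{(\mathcal DG)\operatorname{tr}A^{-2}+(\mathcal D^2G)\,y^\top A^{-1}y\}N_A=\operatorname{tr}\big(A^{-3}\nabla^2(GN_A)\big).$$
Multiply by $y^\top A\Sigma Ay$ and integrate by parts twice. The result is (12), so the $\mathcal E$-correction cancels the first term of (11). Thus $\beta_2=0$. □

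To obtain (4), note that $2\mathbb E_A[G]=\kappa/2$. If the original $A$ is the identity, the second term of (11) is $O(\sigma^4)$. The Gauss equation gives $\operatorname{tr}\Sigma=\sigma^2\mathrm{Scal}(m)$.

#### A.2.2 Proof of Prop. 2

For odd $k$, take $f_k=f_{k-1}$. Prop. 1 covers $k=2$. We may therefore assume that $k\ge4$ is even, and we restrict all series to centered parameters.

**Reading parameters.** By (8), for $|I|\ge1$,
$$\varphi_I=-y\cdot Ah_I+V_I+\tfrac12y^\top A_Iy+O_{|I|+1}, \tag{13}$$
where $h_I=0$ if $|I|=1$.

*(a) Weight at most $k-2$.* Each parameter equals a readable form, up to terms of greater weight:
$$
\begin{aligned}
h_I&:\ -A^{-1}\nabla\varphi_I,& A_I&:\ \nabla^2\varphi_I,\\
V_I&:\ \varphi_I-y\cdot\nabla\varphi_I+\tfrac12y^\top\nabla^2\varphi_I\,y,\qquad& V_{I,\alpha}&:\ \partial_y^\alpha\varphi_I\quad(|\alpha|\ge3).
\end{aligned}
$$
The last form is also readable at weights $k-1$ and $k$.

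*(b) Weight $k-1$.* The remaining parameters are determined by the coefficients in $y$ of the readable forms
$$
\begin{aligned}
\varphi_I&=-y\cdot Ah_I+O_k&&(|I|=k),\\
\varphi_I-y\cdot\nabla\varphi_I&=V_I-\tfrac12y^\top A_Iy+O_k&&(|I|=k-1).
\end{aligned}
$$
Neither form contains a term of weight below $k-1$.

*(c) Weight $k$.* For $|I|=k$, the parameters $V_I$ and $A_I$ give the constant and quadratic coefficients of the readable form (13). This leaves $h_I$ with $|I|=k+1$. Such a parameter can occur in a monomial of weight at most $k$ only on its own. It changes sign under $t\mapsto-t$, which fixes $A$. It therefore does not occur at weight at most $k$ in an invariant series.

**Reading monomials.** Any coefficient of a quadratic polynomial $Y(y)$ can be extracted as $\mathbb E_A[\omega Y]$. To do so, take $\omega=\omega_0/N_A$, where $\omega_0\in C_c^\infty$ has the required moments up to degree two.

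Consider a monomial of degree $l\ge1$ and weight $j\le k$ in an invariant series. Since $2(k-1)>k$, at most one factor has weight $k-1$ or more. A factor of weight $k$ must be the only factor. Use (a) for each factor that it covers. If a factor remains, use (b) or (c), with $\omega$ chosen to extract it. Otherwise take $\mathbb E_A\omega=1$. In every case,
$$\mathbb E_A[\omega Y_1\cdots Y_l]=\text{the monomial}+\text{terms of degree }l\text{ and weight}>j. \tag{14}$$
A coefficient that is smooth in $A$ can be included in $\omega$.

**Cancellation.** Start with $\chi g(T_1)$, using a cutoff on the order-$k$ data. Its series has constant term $\gamma$. Go through the pairs $(l,j)$ with $1\le l\le j\le k$ in lexicographic order.

The part of the current series with degree $l$ and weight $j$ is a $\mathcal G$-invariant polynomial. Apply (14) and Lemma 2 to each of its monomials, and subtract the resulting features. Averaging over $\mathcal G$ fixes this polynomial and preserves both gradings, so the subtraction removes it. Every new term has greater degree, or the same degree and greater weight. Earlier cancellations are therefore preserved.

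After finitely many steps, $\beta_1=\dots=\beta_k=0$. Parity gives $\beta_{k+1}=0$, and Lemma 1 yields $b_{f_k}=\gamma+O(\sigma^{k+2})$. Each subtracted feature is $O(\sigma)$ on the tube, which proves the pointwise claim. □

### A.3 Proofs of the lower bounds and testing rates

#### A.3.1 Proof of Prop. 3

We return to the original units. Put $K=2\lfloor k/2\rfloor\ge2$, so that $k\le K+1$ and $e_k=K+2$. We first work in $\mathbb R^{d+1}$, with horizontal coordinate $t\in\mathbb R^d$.

Let $u$ be a polynomial of degree at most $K+2$ with $u(0)=0$ and $\nabla u(0)=0$. Let $\mathcal M_u$ be the graph of $t_1^2/2+u(t)$. Denote its signed distance, projection and tube Jacobian by $\xi_u$, $\pi_u$ and $J_u$. Let $\mathbf n_u=\nabla\xi_u$ be the upward normal field. For $u$ in a bounded set, these objects are jointly smooth in $u$ and the point, on a fixed neighborhood of the origin. Set
$$\ell_0=\frac{\xi_0^2}{2\sigma^2}+\log J_0.$$
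For smooth functions, write $F_1\equiv F_2$ if $F_1-F_2=O(|t|^{K+2})$. This means that their derivatives up to order $K+1$ agree along the vertical axis.

**Step 1: Choosing the second manifold.** Let $E_u(t)$ be the value of $\sigma^2\partial_{\mathbf n_u}(\ell_0-\log J_u)$ at the point of $\mathcal M_u$ over $t$. If $H_u$ is the trace of the shape operator, then
$$E_u=\xi_0\,\mathbf n_0\cdot\mathbf n_u+\sigma^2(\mathbf n_u\cdot\nabla\log J_0+H_u).$$
Consequently,
$$E_u=u\,\Xi_1(t,u,\nabla u)+\sigma^2\,\Xi_2(t,u,\nabla u,\nabla^2u),$$
where $\Xi_1,\Xi_2$ are smooth, do not depend on $\sigma$, and satisfy
$$\Xi_1(0)=1,\qquad\Xi_2(t,0,0,0)=0,\qquad\Xi_2(0,0,0,U)=\operatorname{tr}U. \tag{15}$$

Substitute $u(t)=\sigma^{K+2}v(t/\sigma)$. By (15), $\Xi_2$ is a linear combination of $u,\nabla u,\nabla^2u$ with smooth coefficients. It follows that $\sigma^{-K-2}E_u(\sigma s)$ extends smoothly to $\sigma=0$, with value $v(s)+\Delta v(s)$. It is even in $s$ whenever $v$ is even.

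Let $C_K$ be the Taylor polynomial of $\cos$ of degree $K+2$, and put $v_0(s)=C_K(s_1)-C_K(s_2)$. Then $v_0+\Delta v_0$ is homogeneous of degree $K+2$. Let $\mathcal V$ be the span of $s_1^{K+2}$ and all monomials of degrees $2,4,\dots,K$.

Consider the linear map that sends $v\in\mathcal V$ to the part of $v+\Delta v$ of degree at most $K$. Its target is the space of even polynomials of degree at most $K$, which has the same dimension as $\mathcal V$. Solving from the top degree downward shows that any element of its kernel is a multiple of $\sum_{i\ge0}(-\Delta)^is_1^{K+2}$. This polynomial has a nonzero constant term, so it is not in $\mathcal V$. The map is therefore invertible.

The implicit function theorem gives $v_\sigma\in v_0+\mathcal V$, with $v_\sigma=v_0+O(\sigma)$, for which all Taylor coefficients of $E_u$ up to degree $K$ vanish. By evenness,
$$E_u(t)=O(|t|^{K+2}). \tag{16}$$
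For this $u$, we have
$$
u=\psi+\sigma^2\zeta,\qquad U:=\nabla^2u(0)=\sigma^K\operatorname{diag}(-1,1,0,\dots,0)+O(\sigma^{K+1}),\qquad\operatorname{tr}U=0. \tag{17}
$$
Here $\psi$ is homogeneous of degree $K+2$, and the coefficients of $\psi$ and $\zeta$ are bounded uniformly in $\sigma$. The exact trace identity follows from $E_u(0)=0$ and (15).

**Step 2: Matching the derivatives.** Define
$$
W=\frac{\xi_\psi^2-\xi_u^2}{2\sigma^2}+\log J_0-\log J_u,\qquad
V_u=W-\xi_u\,(\partial_{\mathbf n_u}W)\circ\pi_u.
$$
Since $u-\psi=\sigma^2\zeta$, every derivative of $W$ and $V_u$ is bounded uniformly in $\sigma$. By construction, the normal derivative of $V_u$ vanishes on $\mathcal M_u$.

The nearest points on $\mathcal M_0$ and $\mathcal M_\psi$ to a point over $t$ have horizontal coordinate $O(|t|)$. At such coordinates the two graphs differ by $O(|t|^{K+2})$. Hence $\xi_\psi^2\equiv\xi_0^2$, and
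$$W\equiv\ell_0-\frac{\xi_u^2}{2\sigma^2}-\log J_u. \tag{18}$$

The horizontal component of $\mathbf n_u$ is $O(|t|)$, so $\partial_{\mathbf n_u}$ preserves the relation $\equiv$. By (16) and (18), $\partial_{\mathbf n_u}W=O(|t|^{K+2})$ on $\mathcal M_u$. Since $\pi_u$ maps the axis to the origin, $V_u\equiv W$. We conclude that
$$\frac{\xi_u^2}{2\sigma^2}+V_u+\log J_u\equiv\ell_0. \tag{19}$$

**Step 3: Forming one reference.** Take a fixed closed hypersurface containing two horizontal flat discs, centered at $m_0$ and $m_1$. Replace the discs by the graphs of $t_1^2/2$ and $t_1^2/2+u$, each multiplied by a fixed bump function of small support that equals one near the center. These hypersurfaces have uniform reach and derivative bounds.

Near $m_1$, let $V$ be $V_u$ times a bump function of the projection that equals one near $m_1$. Let $V=0$ elsewhere. This preserves centering. Embed $\mathbb R^{d+1}$ in $\mathbb R^D$, keep $V$ independent of the extra coordinates, and take $A\equiv I$. For large enough $B$, this is a centered reference.

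The normal discs at $m_0$ and $m_1$ are translates of one another. The extra coordinates add the same quadratic term to both sides of (19), so $\mathcal S_k$ agrees at corresponding points of the two discs. Let $\widetilde\mu$ be the translate of $\mu_{m_1}$ to $m_0$. The two pushforward laws are then equal.

**Step 4: Comparing the conditional laws.** A conditional density is proportional to $\exp(-\ell)J$. By (19), $d\widetilde\mu/d\mu_{m_0}$ is therefore proportional to $J_u/J_0$. At height $\xi=\sigma z_1$ on the axis,
$$
\begin{aligned}
\frac{J_u}{J_0}&=\frac{\det\big(I-\xi\operatorname{diag}(1,0,\dots,0)-\xi U\big)}{1-\xi}\\
&=1-\xi\operatorname{tr}U-\frac{U_{11}\xi^2}{1-\xi}+O(\|U\|^2\xi^2).
\end{aligned} \tag{20}
$$
By (17), this equals $1+\sigma^{K+2}z_1^2+O(\sigma^{K+3}(1+|z|^3))$. Under $\mu_{m_0}$, the vector $z$ is standard normal truncated at radius $\tau/\sigma$. Normalizing gives (5). □

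#### A.3.2 Proof of Theorem 1

**Upper bound.** Take $f=f_k$. By Prop. 2, $|f|\le2$ on the tube and
$$\int f\,(\langle v,z\rangle^2-1)\,d\mu_m=\kappa+O(\sigma)$$
for every unit normal vector $v$. A tangential shift has $|\mathbb E_Qf-\gamma|\le C_1\sigma^{e_k}$. By (2), a $\delta$-expansion has
$$\mathbb E_Qf-\gamma\ge\delta(\kappa-O(\sigma)-2\eta)-C_1\sigma^{e_k}\ge\kappa\delta/3-C_1\sigma^{e_k}.$$
Reject when $n^{-1}\sum_if(X_i)>\gamma+\kappa\delta/6$. For large $C$, both means are at least $\kappa\delta/12$ from this threshold, on the correct sides. Hoeffding's inequality bounds each error by $\exp(-n\kappa^2\delta^2/1152)$, which is at most $0.025$ for large $C$.

**Lower bound.** Use the reference of Prop. 3. Suppose that $\delta=\theta\sigma^{e_k}$ with $0<\theta\le1$, and consider
$$Q_0=(1-\theta)\mu_{m_0}+\theta\mu_{m_1},\qquad Q_1=(1-\theta)\mu_{m_0}+\theta\widetilde\mu.$$
The law $Q_0$ is a tangential shift, and $Q_1$ is a $\delta$-expansion by (5). Their Taylor data have the same law. Every order-$k$ test therefore has risk at least one, for every $n$.

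Suppose instead that $\delta\le c_1n^{-1/2}$. Take $Q_0=\mu_{m_0}$ and $Q_1\propto(1+\delta z_1^2)\mu_{m_0}$. For small $c_1$ and $\sigma$, the law $Q_1$ satisfies (2). Also $\chi^2(Q_1\|Q_0)\le C_2\delta^2$, so
$$\chi^2(Q_1^{\otimes n}\|Q_0^{\otimes n})\le\exp(C_2c_1^2)-1\le1$$
for small $c_1$. The total variation distance between the product laws is then at most $1/2$. Every test has risk at least $1/2$, even if it sees the samples themselves.

Taking $c=\frac12\min(1,c_1)$ ensures that one of the two cases applies. □

#### A.3.3 Proof of Corollary 1

For the reference of Prop. 3,
$$b_f(m_1)-b_f(m_0)=\int f\,d(\widetilde\mu-\mu_{m_0})=\kappa_f\sigma^{e_k}+O(\sigma^{e_k+1}).$$
By Lemma 1, the sum $\sum_{j\le e_k}\beta_j(A,c)$ therefore cannot be constant as $A$ ranges over a fixed ball around $I$ and $c$ ranges over centered parameters. Let $j\le e_k$ be the first index for which $\beta_j$ is nonconstant.

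Choose two values of $(A,c)$ at which $\beta_j$ differs. Only finitely many parameters are involved. We can realize these values, in the original units, at two points of a fixed centered triple, using polynomial patches and bump functions as in Step 3 above. Keep $A$ in the chosen ball and keep $V$ free of linear and quadratic normal terms. Lemma 1 gives
$$b_f(m)=\text{constant}+\sigma^j\bar\beta(m)+O(\sigma^{j+1}),$$
where $\bar\beta$ is smooth, nonconstant and independent of $\sigma$.

The manifold marginal of $P$ converges to a positive density $q_0\propto\exp(-V)(\det A)^{-1/2}$, with the determinant taken on the normal space. Take $w=1+\varepsilon\bar\beta$ for a small fixed $\varepsilon>0$. Then
$$\mathbb E_Qf-\mathbb E_Pf=\sigma^j\left\{\frac{\varepsilon\operatorname{Var}_{q_0}(\bar\beta)}{\mathbb E_{q_0}w}+o(1)\right\}.$$
The variance is positive and $j\le e_k$, which proves the claim. □

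#### A.3.4 Proof of Theorem 2

The upper bound follows from the argument of App. A.3.2, with Prop. 1 in place of Prop. 2. The $n^{-1/2}$ lower bound there already applies to all tests. It remains to treat $\delta=\theta\sigma^4$ with $0<\theta\le1$.

As in Step 3 of App. A.3.1, let $\mathcal M$ contain a patch with graph $t_1^2/2$. Obtain $\mathcal M'$ by adding
$$u(t)=\tfrac12\theta\sigma^2(t_2^2-t_1^2)$$
to this patch, multiplied by a fixed bump function that equals one near the origin. Write $J,J'$ for the two tube Jacobians. For small $\tau$, define
$$p\propto\exp\{-\operatorname{dist}(\cdot,\mathcal M)^2/(2\sigma^2)\}/J$$
on the tube of radius $2\tau$ around $\mathcal M$. This tube contains the tube of radius $\tau$ around $\mathcal M'$.

The pair $(\mathcal M,p)$ is a reference with $A\equiv I$ and $V=0$. The pair $(\mathcal M',p)$ is also a reference, with $A\equiv I$ and
$$V'=\frac{\operatorname{dist}(\cdot,\mathcal M)^2-\operatorname{dist}(\cdot,\mathcal M')^2}{2\sigma^2}+\log J-\log J'.$$
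Indeed, the manifolds differ by $O(\sigma^2)$ in every $C^j$ norm, so all derivatives of $V'$ are uniformly bounded.

The two references share the normal disc at the origin. Their conditional laws $\mu_0$ and $\mu_0'$ on this disc satisfy
$$\frac{d\mu_0'}{d\mu_0}\propto\frac{J'}J=1+\frac{\theta\sigma^2(1-\theta\sigma^2)\xi^2}{1-\xi}=1+\delta z_1^2+O\big(\delta\sigma(1+|z|^3)\big).$$
Thus the single law $Q=\mu_0'$ is a tangential shift for $(\mathcal M',p)$ and a $\delta$-expansion for $(\mathcal M,p)$. The density $p$ and the law of the samples are identical in the two cases, so the two error probabilities of any test sum to one. □
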